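# Stochastic Safest and Shortest Path Games with Arbitrary Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The safest and shortest path criterion first maximizes the probability of success, then minimizes the mean cost of successful runs. Its dynamic programming equations were established for Markov decision processes with strictly positive costs. We solve this criterion when costs are arbitrary real numbers and an adversary controls some of the states, with no assumption on cycles or dead ends. We prove that the resulting game always has a value, and give update equations that converge to it geometrically wherever it is finite. There, the agent has an optimal policy, which needs one bit of memory as long as the value stays finite. Exact solution reduces in polynomial time to three simple stochastic games. The usual arguments based on stationary equilibria cannot give these results: the adversary may have no optimal policy, and may need infinite memory even to approach the value.

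## Introduction

Stochastic Safest and Shortest Path problems (S³Ps) were introduced by Teichteil-Königsbuch (2012) for planning with unavoidable dead ends; see also (Kolobov, Mausam, and Weld 2012). The main result of the former paper, its Theorem 3, gives convergent optimality equations for Markov Decision Processes (MDPs) with strictly positive costs.

Later work covers either signed costs or an adversary. For MDPs, Bertsekas and Yu (2013) and Guillot and Stauffer (2020) allow signed costs without negative cycles, and Baier et al. (2018) solve the shortest path problem for all integer costs. Piribauer and Baier (2019, Proposition 9) obtain the corresponding safest and shortest policies when costs cannot be driven to $-\infty$. For games, the solutions we know of require that endless play be infinitely costly (Patek and Bertsekas 1999; Yu 2014), that costs be nonnegative (Chen et al. 2013), or that transitions be deterministic (Brihaye et al. 2017).

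We treat chance, signed costs and a turn-based adversary together, without any of these restrictions. To our knowledge, the result is new even when the goal can be reached with probability 1. The difficulty comes from fair gambles, which either player can repeat until luck turns in their favor. The total cost is then unbounded in both directions, and even the existence of a value is in question. We first remove dead ends by conditioning. We then locate the states of value $-\infty$ and construct matching policies for the two players. Finally, small examples show that several parts of the result cannot be strengthened.

**Goal-oriented games.** A game is a tuple $\langle S,A,T,c,G\rangle$ with finite state and action sets, transition probabilities $T(s,a,s')$, real costs $c(s,a,s')$, and a set $G$ of absorbing, cost-free goal states. Every other state $s$ belongs to the *agent* or to the *adversary*, who chooses an action in a nonempty set $app(s)$. In an MDP, the adversary owns no state. Games also model uncertain dynamics, where nature picks one of finitely many distributions after each action.

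Policies $\pi$ of the agent and $\nu$ of the adversary may use the history and randomization. A *stationary* policy always chooses the same action in a given state. A *successor* of an action is a state that it reaches with positive probability.

**Reachability games.** Start from the indicator function $P_0$ of $G$ and iterate

$$P_n(s)=\max_{a\in app(s)}\sum_{s'}T(s,a,s')P_{n-1}(s'),\tag{1}$$

with $\min$ at adversary states. It is classical that $P_n$ converges to a fixed point $P^*$. Moreover, some stationary policy $\pi_0$ reaches $G$ with probability at least $P^*(s)$ from every $s$, against every adversary. Computing $P^*$ and $\pi_0$ is polynomial-time equivalent to solving a simple stochastic game (Condon 1992; Andersson and Miltersen 2009). We write $X=\{s\notin G:P^*(s)>0\}$.

## Stochastic Safest and Shortest Path *Games*

**Goal probability and goal cost.** Let $N$ be the time at which $G$ is reached, $K_n$ the cost of the first $n$ steps, and $K=K_N$. From an initial state $s$, define

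$$P^{\pi,\nu}(s)=\Pr(N<\infty),\qquad C^{\pi,\nu}(s)=\mathbb E[K\mid N<\infty].$$

The mean of $K$ is taken to be $+\infty$ whenever its positive part $K^+$ has infinite mean. Thus the agent gains nothing by making the mean undefined.

**Dual criterion against an adversary.** Fix $s\in X$. A policy $\pi$ is *safest* if $P^{\pi,\nu}(s)\ge P^*(s)$ for all $\nu$. A policy $\nu$ is *hostile* if $P^{\pi,\nu}(s)\le P^*(s)$ for all $\pi$. Both players rank probability before cost, so their respective guarantees are

$$
\begin{aligned}
\overline C(s)&=\inf_{\pi\text{ safest}}\ \ \sup_{\nu:\,P^{\pi,\nu}(s)=P^*(s)}C^{\pi,\nu}(s),\\
\underline C(s)&=\sup_{\nu\text{ hostile}}\ \ \inf_{\pi:\,P^{\pi,\nu}(s)=P^*(s)}C^{\pi,\nu}(s).
\end{aligned}\tag{2}
$$

A safest policy played against a hostile one succeeds with probability exactly $P^*(s)$, so $\underline C\le\overline C$. For an MDP, both quantities are the S³P criterion, optimized over all policies.

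**Illustrative example.** The *coin game* has an agent state $I$ and an adversary state $s$.

- In $I$, the agent may *quit* at cost 1, or move to $s$ for free.
- In $s$, the adversary may *close* for free, or *toss* a fair coin. A toss costs $+1$ or $-1$ and returns to $I$ through one of two intermediate states.

Quitting and closing both lead to the goal with probability 0.95, and otherwise to a dead end. Hence $P^*(I)=0.95$.

Every constant in $[0,1]$ solves the min-max version of the S³P cost equations. Iteration from zero, as used for positive costs, stays at zero. It advises the agent never to quit, which is not safest. We will see that the value is 1.

If closing is forbidden, the greatest solution is still 1. Yet the value becomes $-\infty$, because the agent can wait until the tosses add up to any negative integer before quitting. So the greatest solution is not always correct either.

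## Conditioning policies on success

Call an action *conserving* if $\sum_{s'}T(s,a,s')P^*(s')=P^*(s)$. The *conditioned game* $\Gamma$ has states $X\cup G$, the conserving actions, the original costs, and transitions

$$\hat T(s,a,s')=T(s,a,s')P^*(s')/P^*(s).$$

For MDPs, this transformation is implicit in (Teichteil-Königsbuch 2012) and explicit in (Busatto-Gaston et al. 2023). For policies $\hat\pi,\hat\nu$ of $\Gamma$, let $J^{\hat\pi,\hat\nu}(s)$ be the mean of $K$ if $N<\infty$ almost surely, and $+\infty$ otherwise.

The *lift* of a policy of $\Gamma$ follows it while the history is a history of $\Gamma$. Afterwards, the agent's lift plays $\pi_0$ and the adversary's lift plays conserving actions.

**Lemma 1.** *The policy $\pi_0$ is conserving, and in $\Gamma$ it reaches $G$ almost surely against every adversary. Moreover, for $s\in X$ and $x\in\mathbb R$:*

*(i) if $J^{\hat\pi,\hat\nu}(s)\ge x$ for all $\hat\pi$, the lift of $\hat\nu$ is hostile and guarantees at least $x$ in eq. 2;*

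*(ii) if $J^{\hat\pi,\hat\nu}(s)\le x$ for all $\hat\nu$, the lift of $\hat\pi$ is safest and guarantees at most $x$ in eq. 2.*

*Proof.* An original policy can be *completed* to a policy of $\Gamma$ by moving the probability of its non-conserving choices to a conserving action. If $\hat\pi,\hat\nu$ complete $\pi,\nu$, then every finite path $\phi$ of $\Gamma$ from $s$ to $s'$ satisfies, by telescoping,

$$\Pr\nolimits^{\pi,\nu}(\phi)\,P^*(s')/P^*(s)\le\Pr\nolimits_\Gamma^{\hat\pi,\hat\nu}(\phi).\tag{3}$$

Let $\zeta$ be the time of the first non-conserving action. Conserving actions never lead from $\{P^*=0\}$ to $\{P^*>0\}$. Suppose that $\zeta=\infty$ almost surely and $P^{\pi,\nu}(s)=P^*(s)$. Then the left sides of eq. 3 sum to 1 over paths ending at their first visit to $G$, so equality holds for all these paths. In this case $\Gamma$ terminates almost surely and $C^{\pi,\nu}(s)=J^{\hat\pi,\hat\nu}(s)$.

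(i) Under a lifted adversary, $P^*(s_n)$ is a bounded supermartingale. Its conditional mean drops strictly at each non-conserving action. Thus $P^{\pi,\nu}(s)\le P^*(s)$, and equality forces $\zeta=\infty$ almost surely. This proves (i). Equality holds for $\pi=\pi_0$, which proves the assertions about $\pi_0$.

(ii) Let $\pi$ be the lift of $\hat\pi$ and let $\nu$ be arbitrary. Stopping $P^*(s_n)$ at $\zeta$ gives a martingale, so

$$P^*(s)=\Pr(N\le n,\zeta=\infty)+\mathbb E[P^*(s_\zeta);\zeta<n]+\mathbb E[P^*(s_n);N>n,\zeta\ge n].$$

By eq. 3, the last term is at most $\Pr_\Gamma^{\hat\pi,\hat\nu}(N>n)$, which tends to 0. The action at time $\zeta$ is the adversary's. After it, $\pi_0$ succeeds with conditional probability strictly above $P^*(s_\zeta)$. Hence $P^{\pi,\nu}(s)\ge P^*(s)$, and equality again forces $\zeta=\infty$ almost surely. □

## Solving infinite-horizon games

We now work in $\Gamma$ and drop the hats on policies. To detect fair gambles, we let the agent choose the outcome of each transition with a small probability $\theta$. A fair gamble then becomes profitable, while a cycle of surely zero cost stays neutral.

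For $v:X\to[-\infty,\infty)$, extended by 0 on $G$, and for $0<\theta<1$, put

$$
\begin{aligned}
Q_v(s,a)&=\sum_{s'}\hat T(s,a,s')\,[c(s,a,s')+v(s')],\\
Q_v^\theta(s,a)&=(1-\theta)Q_v(s,a)+\theta\min_{s'}[c(s,a,s')+v(s')],
\end{aligned}\tag{4}
$$

where $s'$ ranges over successors. Let $(Fv)(s)$ be the minimum of $Q_v(s,\cdot)$ at agent states and its maximum at adversary states. Define $F_\theta$ likewise from $Q^\theta$, with $F_0=F$. These operators are monotone, commute with decreasing limits, and decrease as $\theta$ grows. A *subsolution* of $F_\theta$ is a function $v$ with $v\le F_\theta v$.

Fixing $\pi_0$ leaves a finite MDP in which all policies terminate. Its termination time has a uniform geometric tail, and its maximal mean $t(s)$ satisfies $t(s)\ge1+\sum_{s'}\hat T(s,a,s')t(s')$ for each of its actions (Bertsekas and Tsitsiklis 1996). Set $W=c_{\max}t$, where $c_{\max}=\max|c|$. Then $FW\le W$, and $\pi_0$ guarantees $\mathbb E|K|\le W(s)$. Let $p$ be the least positive transition probability of $\Gamma$.

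**Lemma 2.** *(i) The functions $F_\theta^nW$ decrease to a fixed point $V_\theta$ of $F_\theta$, which is its greatest subsolution.*

*(ii) The set $\{V_\theta=-\infty\}$ equals a fixed set $D$ for all small $\theta>0$.*

*(iii) Let $W_D$ be $-\infty$ on $D$ and $W$ elsewhere. The functions $F^nW_D$ decrease to a fixed point $V$ of $F$, finite outside $D$. It is the greatest subsolution of $F$ that is $-\infty$ on $D$.*

*Proof.* Since $F_\theta W\le W$, the iterates decrease to a fixed point. Let $v\le F_\theta v\le Fv$. Let $R$ be the transition matrix on $X$ given by $\pi_0$ and by adversary actions maximizing $Q_v$. Then $(v-W)^+\le R(v-W)^+$ and $R^n\to0$, so $v\le W$. Monotonicity gives $v\le V_\theta$, proving (i).

It follows that $V_\theta$ increases as $\theta$ decreases, which gives (ii).

Whether $(F_\theta v)(s)=-\infty$ depends only on the set $\{v=-\infty\}$, and not on $\theta$. Comparing with the fixed point $V_\theta$ for small $\theta>0$ shows that $FW_D=-\infty$ on $D$. So $FW_D\le W_D$, and the argument for (i) applies. Finally, $V\ge V_\theta$ gives finiteness outside $D$. □

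In particular, an agent action outside $D$ has no successor in $D$.

**States of infinite value.** The next two lemmas show that $D$ is exactly where the agent can make the cost arbitrarily low. For MDPs, the role of fair gambles was identified by Baier et al. (2018). Related martingale arguments appear in (Brázdil, Brožek, and Etessami 2010).

**Lemma 3.** *Let $\theta>0$, and let $\nu_\theta$ be a stationary policy attaining the maxima in $F_\theta V_\theta$. Then $J^{\pi,\nu_\theta}\ge V_\theta$ for all $\pi$.*

*Proof.* Start where $V_\theta$ is finite. It then stays finite along the play. For each action played, the increment $\Delta$ of $Z_n=K_n+V_\theta(s_n)$ satisfies $(1-\theta)\mathbb E\Delta+\theta\min\Delta\ge0$. So either $\Delta\ge0$ surely, or $\mathbb E\Delta>0$.

There are finitely many state-action pairs, so one $\eta>0$ gives $\mathbb Ee^{-\eta\Delta}\le1$ for all those played. Hence $e^{-\eta Z_n}$ is a supermartingale. If $N<\infty$ almost surely, Fatou's lemma gives $\mathbb Ee^{-\eta K}\le e^{-\eta V_\theta(s)}$. Thus $K^-$ is integrable, and Jensen's inequality concludes. □

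Call a state *divergent* if there is a constant $B$ such that, for each real $k\ge1$, some policy guarantees from it, against every adversary,

$$N<\infty\text{ almost surely},\qquad\mathbb EK\le-k,\qquad\mathbb E|K|\le Bk.\tag{5}$$

The last bound allows such policies to be combined without losing integrability.

**Lemma 4.** *Every state of $D$ is divergent.*

*Proof.* Let $D'$ be the set of divergent states, and $M=c_{\max}+\max W$. Call an action *exposed* if it has a successor in $D'$. Once such an action is chosen, the agent can guarantee eq. 5 for the cost from that step onward. It uses parameter $(k+M)/p$ at successors in $D'$, and $\pi_0$ at the others.

Consequently, outside $D'$, no agent action is exposed and every adversary state has an unexposed action. The unexposed actions define a subgame on $X\setminus D'$, with operators $F'_\theta$. If some $F'_\theta$ with $\theta>0$ has a finite subsolution, extending it by $-\infty$ gives a subsolution of $F_\theta$. Then $D\subseteq D'$, as required. We assume that there is none, and find a divergent state outside $D'$.

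*Step 1: a closed set with negative drift.* Kohlberg (1980) proved that for every piecewise affine, nonexpansive map $\Phi$ on $\mathbb R^d$, there are vectors $h,g$ with $\Phi(h+rg)=h+(r+1)g$ for all $r\ge0$. Apply this to $F'_\theta$ with the maximum norm, obtaining $h_\theta$ and $g$. Since $h_\theta$ is not a subsolution, $\gamma=\min g$ is negative. Let $U=\{g=\gamma\}$.

At adversary states of $U$, retain all unexposed actions. At each agent state of $U$, retain one action that attains the minimum at $h_\theta+rg$ for infinitely many integers $r$. For a retained action, divide

$$Q^\theta_{h_\theta+rg}(s,a)\le h_\theta(s)+(r+1)\gamma$$

by $r$ and let $r\to\infty$. A weighted mean of $g$ over the successors, with positive weights, is then at most $\gamma$. So all successors lie in $U$. Cancelling $r\gamma$ now gives

$$Q^\theta_{h_\theta}(s,a)<h_\theta(s).\tag{6}$$

Replace $U$ by a bottom strongly connected component of the graph of retained actions.

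*Step 2: removing the perturbation.* Take a sequence $\theta\to0$, with $\theta\le1/2$, along which $U$ and the retained actions are constant. Shift $h_\theta$ on $U$ so that its minimum is 0. For each retained transition from $s$ to $s'$, eq. 6 gives $(p/2)h_\theta(s')\le h_\theta(s)+c_{\max}$. By strong connectivity, the $h_\theta$ are uniformly bounded on $U$. A limit point $h$ satisfies $Q_h(s,a)\le h(s)$ for all retained actions.

Call a transition *null* if $c(s,a,s')+h(s')=h(s)$. Suppose that in some nonempty $U'\subseteq U$, every state has a retained action whose transitions are all null and stay in $U'$. At a minimizer $s$ of $h_\theta-h$ on $U'$, this action has $Q^\theta_{h_\theta}(s,a)\ge h_\theta(s)$, contradicting eq. 6.

We can therefore remove the states of $U$ one at a time, so that every retained action has a transition that is non-null or leads to a state removed earlier. Within any $|U|$ steps, with conditional probability at least $p^{|U|}$, a non-null transition occurs or a non-retained action is chosen.

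*Step 3: the policy.* From $s\in U$, let the agent play its retained actions. Let $\tau$ be the first time $n$ at which $K_n\le-k-M$ or the adversary chooses an exposed action. The process $K_n+h(s_n)$, stopped at $\tau$, is a supermartingale bounded below by $-k-O(1)$, so it converges almost surely. Its non-null increments are bounded away from zero. Step 2 therefore gives $\tau<\infty$ almost surely. Fatou's lemma and the lower bound give $\mathbb E|K_\tau|=O(k)$, uniformly in the adversary.

If $K_\tau\le-k-M$, continue with $\pi_0$. Otherwise, answer the exposed action so as to guarantee eq. 5 with parameter $|K_\tau|+k$. In both cases, the conditional mean of $K$ is at most $-k$, and that of $|K|$ is $O(|K_\tau|+k)$. So $s$ is divergent, a contradiction. □

**Optimal policy for the agent.** The policy below acts greedily and keeps $\pi_0$ in reserve. It adapts the switching policies of Brihaye et al. (2017) to stochastic transitions.

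**Proposition 1.** *Some policy $\pi$ satisfies $J^{\pi,\nu}(s)\le V(s)$ for all $\nu$ and all $s\in X\setminus D$. Unless $D$ is entered, it follows a stationary policy $\pi^*$ and switches at most once, at random, to $\pi_0$.*

*Proof.* Outside $D$, call an action *tight* if $Q_V(s,a)=V(s)$. Starting from $G$, repeatedly add:

- an agent state, if some tight action has a successor already added, in which case $\pi^*$ selects that action;
- an adversary state, if each of its tight actions has a successor already added.

Suppose that a nonempty set $U\subseteq X\setminus D$ is left. In $U$, all tight agent actions stay in $U$, and every adversary state has a tight action that stays in $U$. Then $V+\epsilon\mathbf 1_U$ is a subsolution for small $\epsilon>0$, contrary to Lemma 2. So all of $X\setminus D$ is added.

Let $\tilde V$ equal $V$ outside $D$ and $-k$ on $D$. For $k$ large enough, there is $\delta>0$ such that $Q_{\tilde V}(s,a)\le V(s)-\delta$ for every non-tight adversary action outside $D$. Put $L=\max_{X\setminus D}(W-V)$ and $\rho=\delta/(\delta+L)$.

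The agent starts with $\pi^*$. If $D$ is entered during this phase, it adopts a policy satisfying eq. 5 with parameter $k$. After any other outcome of a non-tight adversary action, it switches permanently to $\pi_0$ with probability $\rho$.

The first phase ends within any $|X|$ steps with conditional probability at least $\rho p^{|X|}$, so its duration has a uniform geometric tail. Up to the end of this phase,

$$K_n+\tilde V(s_n)+L\cdot\mathbf 1\{\text{switched to }\pi_0\}$$

is a supermartingale with bounded increments, because $\rho L\le\delta$. When the phase ends, the last two terms bound the mean remaining cost from above, and the mean absolute remaining cost is uniformly bounded. Optional stopping gives $\mathbb EK\le V(s)$. □

**Nearly optimal policies for the adversary.** Acting greedily for $V$ may offer the agent an endless gamble. Playing $\nu_\theta$ prevents this, but may secure much less than $V$. Our adversary acts greedily and switches to $\nu_\theta$ when its accumulated luck is very large *compared with its worst luck so far*. The switch is unlikely ever to happen, yet its threat makes gambling useless. The use of a running score recalls the Big Match (Blackwell and Ferguson 1968).

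**Proposition 2.** *For every $s\in X\setminus D$ and $\epsilon>0$, some policy $\nu$ satisfies $J^{\pi,\nu}(s)\ge V(s)-\epsilon$ for all $\pi$.*

*Proof.* Fix $\theta>0$ with $V_\theta$ finite outside $D$. Let $L'=\max_{X\setminus D}(V-V_\theta)$ and $\alpha=\epsilon/(1+L')$. The adversary starts with tight actions, so the play avoids $D$. Its luck is

$$Y_n=\sum_{i<n}\big[c(s_i,a_i,s_{i+1})+V(s_{i+1})-Q_V(s_i,a_i)\big].$$

This is a martingale whose increments are bounded in absolute value by some $b$. Every action played has $Q_V\ge V$, so

$$K_n+V(s_n)\ge V(s)+Y_n.\tag{7}$$

Define

$$m_n=\Big\lfloor\max_{i\le n}(-Y_i)\Big\rfloor,\qquad f(m)=2^{m+1}(m+1+b)/\alpha.$$

The adversary switches permanently to $\nu_\theta$ at the first $n<N$ with $Y_n\ge f(m_n)$. Let $\tau$ be the time of the switch, or $N$ if there is none, and freeze $Y$ at $\tau$.

A switch with $m_\tau=m$ requires $Y$ to reach $f(m)$ before falling to $-(m+1)$ or below. Stopped at that fall, $Y+m+1+b$ is a nonnegative martingale. By the maximal inequality, this event has probability at most $\alpha2^{-m-1}$. Summing over $m\ge0$, a switch occurs with probability at most $\alpha$.

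Now let $\pi$ satisfy $J^{\pi,\nu}(s)<\infty$. Then $N<\infty$ almost surely and $\mathbb EK^+<\infty$. Condition on the history $\mathcal H$ ending in $s_\tau$. Lemma 3 and eq. 7 give

$$\mathbb E[K\mid\mathcal H]\ge V(s)+Y_\tau-L'\cdot\mathbf 1\{\text{switch}\}.\tag{8}$$

In particular, $\mathbb EY_\tau^+<\infty$.

For an integer $k\ge1$, let $\sigma_k$ be the first time at which $Y_n\le-k$. By the switching rule, $Y$ stays in $[-k-b,\ f(k)+b]$ up to time $\min(\tau,\sigma_k)$. Optional stopping for bounded martingales yields

$$0=\mathbb EY_{\min(\tau,\sigma_k)}\le\mathbb E[Y_\tau;\tau<\sigma_k].$$

Hence $\mathbb E[Y_\tau^-;\tau<\sigma_k]\le\mathbb EY_\tau^+$. Since $\tau$ is finite, monotone convergence gives $\mathbb EY_\tau^-\le\mathbb EY_\tau^+$. So $Y_\tau$ is integrable with nonnegative mean. Taking means in eq. 8 gives $\mathbb EK\ge V(s)-\alpha L'\ge V(s)-\epsilon$. □

**Optimality equations.** We can now state the main result.

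**Theorem 1.** *Consider any goal-oriented game with real costs.*

*(i) The game has a value: $\overline C=\underline C=V$ on $X$. This value is $-\infty$ on $D$ and finite elsewhere.*

*(ii) Let $C_0$ be $-\infty$ on $D$, and finite and at least $V$ on $X\setminus D$; for instance, $C_0=W_D$. With $C_n=0$ on $G$, define on $X$*

$$C_n(s)=\operatorname*{opt}_{a\text{ conserving}}\ \frac1{P^*(s)}\sum_{s'}T(s,a,s')P^*(s')\big[c(s,a,s')+C_{n-1}(s')\big],\tag{9}$$

*where opt is min for the agent and max for the adversary, and terms of weight zero are omitted. Then $C_n=-\infty$ on $D$, and there are $B$ and $\lambda<1$ with $0\le C_n-V\le B\lambda^n$ on $X\setminus D$.*

*(iii) One safest policy attains $\overline C$ from all states of $X\setminus D$. It uses one randomly updated bit of memory unless $D$ is entered. In an MDP it can be taken stationary.*

*(iv) If all costs from non-goal states are positive, then $D$ is empty. Eq. 9 then also converges to $V$ from $C_0=0$, and the lift of every stationary policy greedy for $V$ is optimal.*

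For MDPs, part (iv) is Theorem 3 of (Teichteil-Königsbuch 2012).

*Proof.* (i) Apply Lemma 1 to the policies of Lemma 4 and Propositions 1 and 2, and use $\underline C\le\overline C$.

(ii) Eq. 9 reads $C_n=FC_{n-1}$. As in Lemma 2, it preserves the set of infinite entries, and monotonicity gives $C_n\ge V$. Outside $D$, $C_n$ is the value of the $n$-step game with terminal cost $C_0$, in which the adversary uses only actions with no successor in $D$. Against such adversaries, the policy of Proposition 1 terminates with a uniform geometric tail, from every state and in either phase. Therefore

$$\mathbb E[K_n+C_0(s_n)]\le\mathbb EK+O(\Pr(N>n))\le V(s)+B\lambda^n.$$

(iii) Lift the policy of Proposition 1. The lift's own switch to $\pi_0$ uses the same bit. In an MDP, a play starting in $X\setminus D$ never enters $D$. It switches only at dead ends, where the choice of action is irrelevant.

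(iv) The zero function is a subsolution of every $F_\theta$. So $D$ is empty, and $F^n0$ increases to a fixed point $v$ with $0\le v\le V$. Under a stationary policy greedy for $v$, the process $K_n+v(s_n)$ is a supermartingale, so $\mathbb EK_n\le v(s)$. Positivity of costs then gives $\mathbb EN<\infty$ and $J\le v$. Proposition 2 forces $v=V$, and Lemma 1 concludes. □

**Exact computation.** Only one value of $\theta$ is needed. We obtain it from a root bound, in the manner of Andersson and Miltersen (2009) for discount factors.

**Theorem 2.** *For rational data, $P^*$, $D$, $V$, $\pi_0$, $\pi^*$ and $\rho$ can be computed in polynomial time with three calls to a solver for reachability games.*

*Proof.* The first call gives $P^*$ and $\pi_0$, hence $\Gamma$. Linear programming gives $W$.

For $0<\beta<1$, let $v_{\theta,\beta}$ be the fixed point of the contraction $v\mapsto(1-\beta)F_\theta v+\beta W$ on $\mathbb R^X$. Iterating from $W$ shows that $V_\theta\le v_{\theta,\beta}\le W$, and that $v_{\theta,\beta}$ decreases as $\beta\downarrow0$. Its limit is a fixed point of $F_\theta$, so it equals $V_\theta$.

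The function $v_{\theta,\beta}$ is the value of the following game. After each action $a$ in $s$, the agent names a successor $j$. Let $\mu$ be the mixture of $\hat T(s,a,\cdot)$ and the point mass at $j$, with weights $1-\theta$ and $\theta$. Let $\bar c$ be the mean cost under $\mu$. With probability $\beta$ the game stops with payoff $W(s)+(1-\beta)\bar c/\beta$; otherwise it moves according to $\mu$. Reaching $G$ pays 0. Rescaling these payoffs into probabilities of hitting a target gives a reachability game of polynomial size.

A *profile* fixes an action in each state and a named successor for each action. Its value solves a linear system. By Cramer's rule, each entry is a ratio of polynomials in $(\theta,\beta)$ with positive denominator. The profile attains all minima and maxima at $v_{\theta,\beta}$ exactly when certain further polynomials are nonnegative; call it *optimal* in that case. After denominators are cleared, all these polynomials have polynomial degree and integer coefficients bounded by a computable integer $H$ of polynomial bit length, uniformly over profiles.

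A nonzero univariate integer polynomial with coefficients bounded by $H$ has no root in $(0,\theta_0]$, where $\theta_0=1/(H+1)$. Expand each of our polynomials in powers of $\beta$. Its lowest nonzero coefficient has a constant, nonzero sign for $\theta\in(0,\theta_0]$. Take a profile that is optimal at $\theta_0$ along a sequence $\beta\to0$. For each $\theta\in(0,\theta_0]$, it is then optimal for all small $\beta$. Whether an entry of its value tends to $-\infty$ is also independent of $\theta$. Thus $D=\{V_{\theta_0}=-\infty\}$.

Substitute $\theta=\theta_0$ and apply the root bound to $\beta$. This gives $\beta_0$ of polynomial bit length such that a profile optimal at $\beta_0$ is optimal on $(0,\beta_0]$. The second call gives $v_{\theta_0,\beta_0}$, from which we read such a profile. Solving its linear system symbolically in $\beta$ and taking limits gives $D$.

Finally, delete $D$ and the actions that can enter it. The same procedure with $\theta=0$ gives $V$ with a third call. The construction in Proposition 1 yields $\pi^*$ and $\rho$. □

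Computing $P^*$ is part of the problem, so the whole problem is polynomial-time equivalent to simple stochastic games. For MDPs, the three calls are linear programs. For games, the algorithm of Soleymani and Farina (2026) gives quasipolynomial time. A recent preprint approximates the values of stochastic games in polynomial time (Asadi 2026). Combined with the gap amplification of Dai and Ge (2009), it makes Theorem 2 a polynomial-time algorithm. Our proofs use none of these three results.

## Evaluation on small domains

The following domains can be solved by hand. They mark the limits of Theorem 1.

**The adversary needs infinite memory.** In the coin game, zero is a subsolution of every $F_\theta$, so $D$ is empty and $V(I)=1$. Fix an adversary. Let $\xi$ be the time at which it closes against an agent that never quits.

No adversary guarantees 1. If $\xi=\infty$ almost surely, the agent pays 0 by quitting at accumulated cost $-1$. Otherwise, quitting after a fixed, sufficiently large number of tosses costs less than 1 on average.

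No finite-memory adversary, even a randomized one, guarantees more than 0. The induced Markov chain is finite, so $\mathbb E[\xi;\xi<\infty]$ is finite. If $\xi<\infty$ almost surely, never quitting costs 0 by optional stopping. Otherwise, quitting at accumulated cost $-k$ costs at most

$$\mathbb E[\xi;\xi<\infty]+(1-k)\Pr(\xi=\infty),$$

which tends to $-\infty$.

**The convention on undefined means matters.** Suppose that such means counted as $-\infty$. The coin game would still have $\overline C(I)=1$: against a given safest policy, tossing $n$ times and then closing gives a mean cost tending to 1.

However, we would have $\underline C(I)\le0$. If $\xi<\infty$ almost surely, Fatou's lemma shows that quitting at $-k$ costs at most the probability of quitting, which tends to 0. Otherwise, drawing $k$ from a distribution with infinite mean gives $\mathbb EK^-=\infty$.

**The agent needs its bit.** Following Brihaye et al. (2017), replace the toss by a return to $I$ at sure cost $-1$. Then $V(I)=0$. A memoryless randomized policy is safest only if it quits with some probability $q>0$. It pays $q$ against an adversary that closes at once, so it is not optimal.

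**Moves must be taken in turns.** Lexicographic matrix games need not have equilibria (Fishburn 1972), and the same obstruction arises here. Let both players choose heads or tails simultaneously, with the goal reached exactly when they match. Two heads cost 0 and two tails cost 1. The only safest policy and the only hostile policy are uniform, so $\overline C=1$ and $\underline C=0$.

## Conclusion

The safest and shortest path criterion has a value in every finite turn-based stochastic game, whatever the signs of the costs. Once the divergent states are found by a small perturbation, the min-max form of the S³P equations computes this value from above. Exact solution is no harder, up to polynomial-time reductions, than computing the goal probability alone.

With simultaneous moves a value may fail to exist, but the agent's guarantee $\overline C$ remains meaningful. We leave its computation open.
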